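# A Sharp Threshold for the Accuracy-Fairness Trade-off between Almost Aligned Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Cheng, Liu and Du propose to eliminate the accuracy-fairness trade-off by removing data unfairness and then aligning the decision boundaries of the sensitive groups. We ask what happens when the alignment is only approximate. We answer this in the model of their Gaussian examples, with any number $m$ of groups and with no restriction on the classifier except that it cannot see the group. The answer is governed by the Chernoff information $C$ between the two classes. (1) The cost of complete fairness does not vanish with the misalignment. It tends to a positive limit that does not depend on how the groups are arranged. (2) The best completely fair classifier passes from almost perfect to almost trivial at $m=C$. We find the exact exponential rates on both sides and show that the transition has width of order exactly $C^{1/3}$. (3) Beyond this threshold, the Pareto frontier declines sharply at an explicit level of unfairness. With $d$ features, the threshold moves to $C^d/d!$.

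## 1 Introduction

A fairness constraint usually lowers the accuracy of a classifier, so it is attractive to repair the data until the constraint costs nothing. Tang et al. (2023) study this idea through the accuracy-fairness Pareto frontier, which they call the *FairFrontier*. They split unfairness into a data part and a model part, and propose two steps. Step 1 balances the data. Step 2 transforms the features so that the optimal decision boundaries of the groups coincide. In their Gaussian examples the groups differ by a shift of the feature, and the two steps remove the trade-off entirely.

Any estimated transformation leaves a small residual shift. This raises a question: *if the decision boundaries are almost aligned, is the trade-off almost eliminated?*

It is not. Take a task with optimal accuracy 99% and ten groups with distinct residual shifts of at most 0.05 standard deviations. We show that no completely fair classifier exceeds 50.4% accuracy, and the same bound holds however small the shifts become. What matters is the number of groups, compared with the Chernoff information $C$ between the classes. Our contributions are the following.

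- **Characterizing FairFrontier near Exact Alignment.** We prove a comparison principle that bounds the accuracy at complete fairness from both sides, for every arrangement of the groups. The two bounds meet as the misalignment vanishes, strictly below the optimal accuracy.
- **Characterizing FairFrontier with Many Groups.** We prove that the completely fair accuracy has a sharp threshold at $m=C$. We determine both exponential rates, the width of the transition, and the level of unfairness at which the frontier declines.
- **Beyond One Feature: Postponing the Trade-off.** With $d$ features and generic shifts, the threshold rises to $C^d/d!$, even though the added features do not separate the classes.

## 2 Preliminary

**Notation.** The label is $Y\in\{0,1\}$ and the sensitive attribute is $A\in\{1,\dots,m\}$, with $m\ge2$. The data are balanced, so all $2m$ pairs $(A,Y)$ are equally likely. The feature satisfies
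$$X\mid A=i,Y=1\sim \mathrm N(a+s_i,1),\qquad X\mid A=i,Y=0\sim \mathrm N(-a+s_i,1).$$
The residual shifts $s_i$ are **distinct**, and $|s_i|\le\delta<a$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Within each group, the Chernoff information between the classes is
$$C=a^2/2 .$$
The optimal classifier for group $i$ is the threshold at $s_i$, and both of its success rates equal $\Phi(a)$. So the data unfairness of Tang et al. is zero, and $\delta$ bounds the error of Step 2.

A classifier is a measurable function $h:\mathbb R\to[0,1]$, the probability of predicting $\hat Y=1$. Its *acceptance curve* is
$$g(t)=\int h(x)\phi(x-t)\,dx .$$
Thus $\mathrm{TPR}_i=g(a+s_i)$ and $\mathrm{TNR}_i=1-g(-a+s_i)$.

**Fairness Metric.** We use Equalized Odds (Hardt et al., 2016), measured by
$$F_U=\tfrac12\max_{i,j}|\mathrm{TPR}_i-\mathrm{TPR}_j|+\tfrac12\max_{i,j}|\mathrm{TNR}_i-\mathrm{TNR}_j| .$$
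For $m=2$ this is the metric of Tang et al. *Complete fairness* means $F_U=0$.

**Accuracy Metric.** Accuracy is $Acc=\mathbb P(\hat Y=Y)$. Constant classifiers have accuracy $1/2$.

**FairFrontier.** We describe the frontier by
$$\mathrm{Fr}(\varepsilon)=\max\{Acc(h):F_U(h)\le\varepsilon\}.$$
Maxima over classifiers are attained by weak-* compactness. Under exact alignment, with all $s_i=0$, the frontier would be constant and equal to $\Phi(a)$.

## 3 Characterizing FairFrontier near Exact Alignment

Complete fairness requires $g$ to take a single value at $m$ points near $a$, and a single value at $m$ points near $-a$. As the points merge, these constraints turn into conditions on derivatives.

**Definition 1 (A Flat Classifier).** A classifier is *$k$-flat* if $g^{(j)}(a)=g^{(j)}(-a)=0$ for $1\le j\le k$. Let $V_k(a)$ be the maximum of $g(a)-g(-a)$ over $k$-flat classifiers, and let $\alpha_k(a)=(1+V_k(a))/2$.

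**Theorem 1.** *The most accurate completely fair classifier is unique up to null sets. It is deterministic and has exactly $2m-1$ thresholds. Its accuracy satisfies*
$$\alpha_{m-1}(a-\delta)\le \mathrm{Fr}(0)\le\alpha_{m-1}(a+\delta).$$
*The function $\alpha_{m-1}$ is continuous, and $1/2<\alpha_{m-1}(a)<\Phi(a)$. In particular, for any arrangement of the shifts,*
$$\lim_{\delta\to0}\mathrm{Fr}(0)=\alpha_{m-1}(a)<\Phi(a).$$

*Proof Sketch.* Counting zeros determines the signs of the Lagrange multipliers and of $g'$ at all $2m$ means. These signs show that moving any mean toward the opposite class lowers the fair accuracy. Full proofs of all results are in the Appendix.

The conclusion of the two-step approach is therefore unstable. Moreover, the optimal fair classifier always has disconnected prediction regions, so it lies outside the class used in the numerical examples of Tang et al.

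## 4 Characterizing FairFrontier with Many Groups

Theorem 1 shows that some accuracy is always lost. We now determine how much, first at complete fairness and then along the frontier.

### 4.1 The Existence of a Sharp Threshold

Define the positive rate functions
$$I(r,C)=\sqrt{C(C-r)}-r\operatorname{arcosh}\sqrt{C/r}\qquad(0<r<C),$$
$$J(r,C)=r\operatorname{arcosh}(r/C)-\sqrt{r^2-C^2}\qquad(r>C).$$
Both are homogeneous of degree one.

**Theorem 2.** *For every $a>0$,*
$$\alpha_k(a)\ge1-e^{-I(k+2,C)}\quad\text{if }k+2<C,\tag{1}$$
$$\alpha_k(a)\le\tfrac12+3\sqrt k\,e^{-J(k,C)}\quad\text{if }k>C.\tag{2}$$
*Both rates are exact. Let $C\to\infty$, $\delta/a\to0$ and $m/C\to\kappa\in(0,\infty)$. Then, for any arrangement of the shifts,*
$$\mathrm{Fr}(0)=\begin{cases}1-e^{-(I(\kappa,1)+o(1))C},&\kappa<1,\\[2pt] \tfrac12+e^{-(J(\kappa,1)+o(1))C},&\kappa>1.\end{cases}$$

*Proof Sketch.* By duality, $V_k$ is half the $L^1$ distance between two families of Gaussian-weighted polynomials, centered at $a$ and at $-a$. Each family has nearly all its mass within about $\sqrt{2k}$ of its center, so the families are nearly disjoint when $k<C$. When $k>C$, we build an explicit subharmonic function that accounts for the zeros of $g'$. The maximum principle then gives (2), and an $L^2$ extension theorem gives a classifier with the same rate.

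Since $1-\Phi(a)=e^{-(1+o(1))C}$, the theorem has a simple reading. *The number of almost aligned groups that can be served both fairly and accurately is asymptotically the natural logarithm of one over the Bayes error.* The next result identifies the width of the transition.

**Theorem 3.** *Let $C\to\infty$ and $\delta=O(a^{-1/3})$. Then*
$$\mathrm{Fr}(0)\to1\iff\frac{m-C}{C^{1/3}}\to-\infty,\qquad\quad \mathrm{Fr}(0)\to\frac12\iff\frac{m-C}{C^{1/3}}\to+\infty .$$

*Proof Sketch.* We magnify the point where the two families meet. In the limit, one family contains translates of a fixed density built from the Airy kernel, and the other contains their reflections. These densities overlap, which forces errors. When enough translates are available, both families nearly contain the convolution of the density with its reflection, which forces trivial accuracy. A Phragmén–Lindelöf argument rules out trivial accuracy inside the window.

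### 4.2 The Sharp Decline in Accuracy

Mixing classifiers shows that $\mathrm{Fr}$ is concave, and with compactness this makes it continuous. So in our setting it has no jump of the kind drawn by Tang et al. A sharp decline does appear when unfairness is measured on a logarithmic scale.

**Theorem 4.** *Let the shifts be equally spaced from $-\delta$ to $\delta$. Let $C\to\infty$, $\delta/a\to0$ and $m/C\to\kappa\in(0,\infty]$. For every fixed $\gamma>0$,*
$$\mathrm{Fr}\big((\delta/a)^{\gamma C}\big)\longrightarrow\begin{cases}1,&\min(\kappa,\gamma)<1,\\ 1/2,&\min(\kappa,\gamma)>1.\end{cases}$$

*Proof Sketch.* A tolerance of $(\delta/a)^k$ acts like $k$-flatness, as long as there are more than $k$ groups.

This gives a precise meaning to over-pursuing fairness. A tolerance with $\gamma<1$ costs asymptotically nothing, for any number of groups. A tolerance with $\gamma>1$ removes all predictive power once $m$ exceeds the threshold. The critical tolerance is very small, so the collapse concerns exact or nearly exact constraints.

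## 5 Beyond One Feature: Postponing the Trade-off

Now let $X\in\mathbb R^d$ have identity covariance and means $\pm ae_1+\delta s_i$, where $s_1,\dots,s_m\in\mathbb R^d$ are fixed. Let $\Pi_k$ be the space of polynomials in $d$ variables of degree at most $k$. Call the shifts *generic* if, for every $k$, the evaluation map $\Pi_k\to\mathbb R^m$ at the points $s_i$ has full rank. Almost every choice of shifts is generic.

**Proposition 1.** *If the shifts are generic and $\binom{k+d}{d}\le m\le\binom{k+1+d}{d}$, then*
$$\alpha_{k+1}(a)\le\liminf_{\delta\to0}\mathrm{Fr}(0)\le\limsup_{\delta\to0}\mathrm{Fr}(0)\le\alpha_k(a).$$

Fix $d$, let $\delta\to0$, and then let $C\to\infty$. By (1) and (2), the threshold is now at $m\sim C^d/d!$. Within a group the last $d-1$ features are independent of the label. They help because they give the classifier more ways to satisfy the fairness constraints.

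## 6 Numerical Examples

### 6.1 Example 1. Two Almost Aligned Groups

**Setting:** $m=2$, $a=1$ and $\delta\to0$.

Let $b\approx2.017$ solve $2\cosh b=e^{b^2/2}$. The classifier that accepts $(-\infty,-b)\cup(0,b)$ has
$$g'(t)=\phi(t)\big(1-2e^{-b^2/2}\cosh bt\big),$$
so it is 1-flat. It is optimal by Lemma 1 below, because one can choose an odd difference $f_+-f_-$ whose three simple zeros are $0$ and $\pm b$. Its accuracy is about $0.688$. Exact alignment gives $\Phi(1)\approx0.841$.

### 6.2 Example 2. Collapse on an Easy Task

**Setting:** $m=10$, $a=2.33$ and $\delta=0.05$.

The threshold at $0$ has accuracy above $0.988$ and unfairness below $0.003$. However, $J(9,2.38^2/2)\approx7.87$, so Theorem 1 and (2) give $\mathrm{Fr}(0)<0.504$.

### 6.3 Example 3. Crossing the Threshold

**Setting:** $a=6$, so $C=18$, and $\delta=0.05$.

Theorem 1 and (1) give $\mathrm{Fr}(0)>0.94$ for ten groups. Theorem 1 and (2) give $\mathrm{Fr}(0)<0.51$ for thirty groups.

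## 7 Related Work

**Bounds on the Trade-off.** Dutta et al. (2020) introduced Chernoff information to this subject. They show that equal Chernoff information across groups removes the trade-off, at the level of error exponents, when each group has its own classifier. Zhong and Tandon (2024) bound the accuracy under Equalized Odds by total variation distances. At complete fairness, their bound is the accuracy of the least separable group. Our groups are equally separable, so neither result detects any loss here.

Pinzón et al. (2021) construct two-group distributions on which equal opportunity forces trivial accuracy. Menon and Williamson (2018) describe optimal fair classifiers that do not see the group, and Hou and Zhang (2024) study the statistical cost of this restriction.

**Eliminating the Trade-off.** Besides Tang et al. (2023), Dutta et al. (2020) and Sharma et al. (2025) construct ideal distributions with no trade-off. Blum et al. (2024) study how sensitive fairness constraints are to adversarial corruption of the data. Our instability needs no adversary. It occurs for balanced groups and for every choice of small distinct shifts.

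**Analytic Approaches.** Borichev et al. (2017) show that multiple interpolation in the Fock space is governed by discs whose radii are the square roots of the multiplicities, up to additive constants. Their geometry suggests the location $\sqrt{2k}=a$, at a resolution of order $\sqrt C$ in $k$. The same two polynomial families, with the same critical point, occur for random matrices with an external source (Bleher and Kuijlaars, 2004). Those works do not treat the extremal problem for $[0,1]$-valued functions solved here.

Several of our tools have classical models. Lemma 2 is an explicit inequality of the type studied by Mhaskar and Saff (1987). The domain in Lemma 3 is Neumann's oval, a classical quadrature domain (Shapiro, 1992). The comparison in Theorem 1 is in the spirit of Smith's (1978) improvement theorem for Descartes systems.

## 8 Conclusions and Future Work

Approximate alignment does not approximately eliminate the accuracy-fairness trade-off. In the Gaussian shift model, the remaining cost is decided by the number of groups, with a threshold at the Chernoff information and a transition of width $C^{1/3}$.

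Our proofs use Gaussian noise with a common variance, and the threshold is sharp only for $\delta=o(a)$. Other noise laws and shifts comparable to $a$ remain open. We also have not proved that the accuracy converges to a limiting profile inside the transition window.

## A Appendix

We first describe the optimal classifiers and collect the tools. We then prove the statements in order. Throughout, $z=x+\mathrm iy$, and $\|\cdot\|$ is the $L^1(\mathbb R)$ norm.

### A.1 Optimal classifiers and acceptance curves

#### A.1.1 Optimal classifiers

**Lemma 1.** *Let $\mathcal P_+$ and $\mathcal P_-$ be finite-dimensional affine spaces of real integrable functions with integral 1. Among classifiers $h$ for which $\int hf$ is a constant $c_\pm$ on $\mathcal P_\pm$,*
$$\max(c_+-c_-)=\tfrac12\min_{f_\pm\in\mathcal P_\pm}\|f_+-f_-\|=1-\max_{f_\pm\in\mathcal P_\pm}\int\min(f_+,f_-).$$
*For an optimal pair $f_\pm$, every optimal $h$ equals $\mathbf 1\{f_+>f_-\}$ almost everywhere on $\{f_+\ne f_-\}$.*

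*Proof.* Let $W$ be the sum of the two direction spaces, and fix a difference $D=f_+-f_-$. By Hahn–Banach, the distance from $D$ to $W$ is the maximum of $\int uD$ over $|u|\le1$ with $u\perp W$. Put $u=2h-1$, and note that $D$ and all elements of $W$ have integral zero. This gives the first equality and the form of $h$. The second equality follows from $|f_+-f_-|=f_++f_--2\min(f_+,f_-)$. ∎

For complete fairness, $\mathcal P_\pm$ is the affine hull of the $m$ densities of one class, and the value is $2\mathrm{Fr}(0)-1$. For $k$-flatness, $\mathcal P_\pm$ consists of the functions $p(x)\phi(x\mp a)$ with $\deg p\le k$ and integral 1, and the value is $V_k(a)$.

#### A.1.2 Acceptance curves

Every acceptance curve is entire. We have $|\phi(t-z)|=\phi(t-x)e^{y^2/2}$ and $g'(z)=\int(h(t)-\frac12)(t-z)\phi(t-z)\,dt$. Hence
$$|g(z)|\le e^{y^2/2},\qquad |g'(z)|\le\tfrac12\sqrt{1+y^2}\,e^{y^2/2}.\tag{3}$$

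Conversely, let $q$ be entire and real on $\mathbb R$, and put $q^\sharp(x)=\int q(x+\mathrm iy)\phi(y)\,dy$. Then $q^\sharp$ is real, and
$$\int q^\sharp(x)\phi(x-t)\,dx=q(t)\tag{4}$$
whenever the double integral converges absolutely. Indeed, the left side averages $q$ against a rotation-invariant density centered at $t$. The identity holds in $d$ variables by applying it in each coordinate.

#### A.1.3 Known results used

Let $\psi_n=\mathrm{He}_n\sqrt{\phi/n!}$ be the orthonormal Hermite functions, and let $K_n(x,x')=\sum_{j<n}\psi_j(x)\psi_j(x')$.

- **Descartes' rule.** A nonzero sum $\sum_jc_j\phi(x-t_j)$, with $t_j$ increasing, has at most as many real zeros, counted with multiplicity, as the sequence $(c_j)$ has sign changes.
- **Fejér–Riesz inequality** (Duren, 1970, Theorem 3.13). If $G$ is analytic on the closed unit disc, then $\int_{-1}^1|G(u)|\,du\le\frac12\int_0^{2\pi}|G(e^{\mathrm i\theta})|\,d\theta$.
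- **Plancherel–Rotach asymptotics** (Szegő, 1975, Theorem 8.22.9). Uniformly for $v$ in compact subsets of $(0,\infty)$,
$$\log\psi_n(\sqrt{4n+2}\cosh v)^2=-(2n+1)\big(\tfrac12\sinh2v-v\big)+O(\log n).$$
- **Airy limit** (Anderson et al., 2010, Section 3.7). The functions $n^{-1/6}K_n(2\sqrt n+un^{-1/6},2\sqrt n)$ converge pointwise to $K_{\rm Ai}(u,0)$. The Airy kernel is real analytic, and since it is a projection kernel, $\int K_{\rm Ai}(u,0)^2du=K_{\rm Ai}(0,0)>0$.
- **Extension theorem** (Ohsawa and Takegoshi, 1987, in one variable). There is an absolute constant $M_0$ with the following property. If $U$ is subharmonic on $\mathbb C$ and $U(0)>-\infty$, then some entire $f$ with $f(0)=1$ satisfies
$$\iint|f|^2e^{-U}(1+|z|^2)^{-2}\,dx\,dy\le M_0e^{-U(0)}.\tag{5}$$

### A.2 Proofs

#### A.2.1 Proof of Theorem 1

Consider general means $t_1<\dots<t_{2m}$, where the first $m$ belong to the negative class and the rest to the positive class. Let $V(t)$ be the value in Lemma 1. An optimal difference has the form
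$$D=\sum_jc_j\phi(\cdot-t_j),\qquad\sum_{j\le m}c_j=-1,\quad\sum_{j>m}c_j=1.$$

**Step 1: The optimal classifier.** The function $D$ is nonzero and has at most $2m-1$ zeros. So $V(t)>0$, and $h=\mathbf 1\{D>0\}$ is the unique optimal classifier. Let $x_1<\dots<x_n$ be its thresholds, where $1\le n\le2m-1$.

Then $g'=\sum_l\pm\phi(\cdot-x_l)$ has at most $n-1$ zeros, counted with multiplicity. Rolle's theorem gives a zero of $g'$ in $(t_j,t_{j+1})$ for each $j\ne m$, which makes $2m-2$ zeros. Hence $n=2m-1$, these zeros are simple, and $g'$ has no other zeros. By Descartes' rule, the $c_j$ are nonzero and alternate in sign.

**Step 2: Signs.** Since $V(t)>0$, we have $g'>0$ on $[t_m,t_{m+1}]$. The signs of $g'(t_j)$ alternate within each class. So $c_jg'(t_j)$ has constant sign within each class.

Now $c_{2m}>0$ holds exactly when the last jump of $h$ is upward. This holds exactly when $g'>0$ near $+\infty$, which is equivalent to $g'(t_{2m})>0$. Therefore $c_jg'(t_j)>0$ for $j>m$. In particular $c_{m+1}>0>c_m$, and so $c_jg'(t_j)<0$ for $j\le m$.

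**Step 3: Continuity.** The direction space of $\mathcal P_\pm$ is spanned by the divided differences of $t\mapsto\phi(\cdot-t)$, of orders $1,\dots,m-1$, at the means of that class. These depend continuously on the means in $L^1$, even when means coincide. The $2m-2$ functions stay linearly independent as long as $t_m<t_{m+1}$.

The distance to the span of a continuously varying independent family is continuous. So $V$ extends continuously to
$$t_1\le\dots\le t_m<t_{m+1}\le\dots\le t_{2m}.$$
When the two classes merge at $\pm b$, its value is $V_{m-1}(b)$.

**Step 4: Monotonicity.** Move distinct means along a line segment, with positive means moving weakly left and negative means weakly right. Keeping the coefficients $c_j$ fixed gives an upper bound for $V$ that is exact at the current point. Since $D\ne0$ almost everywhere, the derivative of $\frac12\|D\|=\int\max(D,0)$ is
$$\sum_jc_jg'(t_j)\,\dot t_j\le0.$$
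So $V$ is continuous and has nonpositive upper right derivative at every point of the segment. Hence it is nonincreasing. By Step 3 the comparison extends to coinciding means. Comparing our means with $\pm(a+\delta)$ and with $\pm(a-\delta)$ gives the two bounds.

Finally, $V_{m-1}(a)>0$ by linear independence. The unique maximizer of $g(a)-g(-a)$ over all classifiers is $\mathbf 1\{x>0\}$, which has $g'(a)=\phi(a)\ne0$. So $\alpha_{m-1}(a)<\Phi(a)$. ∎

#### A.2.2 Proof of Theorem 2

We use two lemmas and the identity $I(r,r\cosh^2v)=r(\frac12\sinh2v-v)$.

**Lemma 2.** *Let $f=p\phi$ with $\deg p\le k$, and let $R=\sqrt{2(k+2)}$. For $b>R$,*
$$\int_b^\infty|f|\le e^{-I(k+2,\,b^2/2)}\|f\|.\tag{6}$$
*For complex $v$ with $\operatorname{Re}v>0$,*
$$|f(R\cosh v)|\le\frac{2\exp\big(-(k+2)\operatorname{Re}(\frac12\sinh2v-v)\big)}{\pi R\,|1-e^{-2v}|\,(1-e^{-\operatorname{Re}v})}\,\|f\|.\tag{7}$$

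*Proof.* Put $x(u)=\frac R2(u+u^{-1})$ and
$$G(u)=\tfrac R2(1-u^2)\,u^kf(x(u))\exp\big(\tfrac{k+2}4(u^{-2}-u^2)\big).$$
This is a polynomial times $\exp(-\frac{k+2}2u^2)$, so it is entire. On the unit circle, $|G(e^{\mathrm i\theta})|=R|\sin\theta|\,|f(R\cos\theta)|$. Hence $\int_0^{2\pi}|G|\,d\theta\le2\|f\|$.

For $u=e^{-v}\in(0,1)$,
$$|f(x(u))|\,|x'(u)|=|G(u)|\exp\big(-(k+2)(\tfrac12\sinh2v-v)\big).$$
The exponential factor decreases in $v$, so the Fejér–Riesz inequality gives (6). Cauchy's formula gives $|G(u)|\le\|f\|/(\pi(1-|u|))$, and (7) follows. ∎

**Lemma 3.** *Let $N>C$. There are a bounded open set $\Omega\supset[-a,a]$, a function $B$ analytic near $\overline\Omega$, and a function $w\ge0$ on $\mathbb C$ that vanishes outside $\Omega$, with the following properties.*

1. *The only zeros of $B$ in $\overline\Omega$ are simple zeros at $\pm a$, and $|z|^2\le8N$ on $\overline\Omega$.*
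2. *The function $U=y^2/2-w$ is subharmonic on $\mathbb C$ and continuous away from $\pm a$. The function $U-N\log|B|$ is harmonic in $\Omega$.*
3. *For $x\in[-a,a]$ we have $w(x)\ge J(N,C)+x^2/4$, with equality at $0$.*
4. *If $N\ge C+2$, then $e^{-w}(1+|z|^2)^2\le e^2(1+8N)^2\,|1-z^2/a^2|^2$ on $\mathbb C$.*

*Proof.* Write $N=C\cosh\beta$ with $\beta>0$, and let
$$Q(B)=2C(1+B^2)-4NB.$$
Two distinct points with the same value of $Q$ have sum $2N/C>2$. So $Q$ is injective near the closure of the unit disc $\mathbb D$. Also $Q(0)=a^2$ and $Q(e^{-\beta})=0$. Define
$$\Omega=\{z:z^2\in Q(\mathbb D)\},\qquad B(z)=Q^{-1}(z^2).$$
The boundary of $\Omega$ is smooth, because $0$ is an interior point. Property 1 follows. On $\Omega$, define
$$w=\tfrac14|z|^2+C\operatorname{Re}B-N-N\log|B| .$$

Write $B=be^{\mathrm i\theta}$ and $\xi=N-\frac C2(B+B^{-1})$, so that $\frac14|z|^2=b|\xi|$. Then
$$w=N(b-1-\log b)-\tfrac C2(1-b)^2\cos\theta+b(|\xi|-\operatorname{Re}\xi).\tag{8}$$
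Since $b-1-\log b\ge\frac12(1-b)^2$, we obtain
$$w\ge(N-C)(b-1-\log b)\ge0.\tag{9}$$

As $b\to1$, $\operatorname{Re}\xi$ stays above a positive constant and $\operatorname{Im}\xi=O(1-b)$. So (8) gives $w=O((1-b)^2)$, and both $w$ and $\nabla w$ vanish on $\partial\Omega$. Inside $\Omega$,
$$U=N\log|B|+N-C\operatorname{Re}B-\tfrac14\operatorname{Re}z^2.\tag{10}$$
Thus $U$ is subharmonic on each side of $\partial\Omega$ and continuously differentiable across it. By Green's formula it is subharmonic everywhere. This proves Property 2.

On $[-a,a]$ we have $B=b\in[0,e^{-\beta}]$. The function $Cb-N-N\log b$ decreases on this interval. At $b=e^{-\beta}$ it equals $N\beta-C\sinh\beta=J(N,C)$. This proves Property 3.

For Property 4, note that $1-z^2/a^2=B(2N/C-B)$. In $\Omega$ this has modulus at least $b$, while $e^{-w}\le e^2b^2$ by (9). By Rouché's theorem, $B(2N/C-B)$ takes every value of modulus less than 1 in $\mathbb D$. So outside $\Omega$ we have $|1-z^2/a^2|\ge1$, and hence $1+|z|^2\le(1+2a^2)|1-z^2/a^2|$. Both cases give Property 4. ∎

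**Step 1: Proof of (1).** Let $\eta=e^{-I(k+2,C)}$. We may assume $\eta\le1/2$. By (6) and its reflection, any $f_+\in\mathcal P_+$ has at most a fraction $\eta$ of its norm on $x<0$. The same holds for $f_-\in\mathcal P_-$ on $x>0$. So
$$\|f_+-f_-\|\ge(1-2\eta)(\|f_+\|+\|f_-\|)\ge2(1-2\eta).$$
Lemma 1 gives $V_k\ge1-2\eta$, which is (1).

**Step 2: The rate in (1) is exact.** Let $k/C\to\kappa\in(0,1)$. Take $n=\lfloor k/2\rfloor$ and $f_\pm=\psi_n(\cdot\mp a)^2\in\mathcal P_\pm$. By Lemma 1 and the Plancherel–Rotach asymptotics,
$$1-V_k\ge\int_{-1}^1\min(f_+,f_-)=e^{-(I(\kappa,1)+o(1))C}.$$

**Step 3: Proof of (2).** Apply Lemma 3 with $N=k$. For a $k$-flat classifier, $g'/B^k$ is analytic. So $\log|g'|-U$ extends to a subharmonic function in $\Omega$. By (3), it is at most $\log(\frac12\sqrt{1+8k})$ on $\partial\Omega$. The maximum principle and Property 3 give
$$|g'(x)|\le\tfrac12\sqrt{1+8k}\;e^{-J(k,C)-x^2/4}\qquad(|x|\le a).$$
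Integrating yields $V_k\le\sqrt{\pi(1+8k)}\,e^{-J(k,C)}\le6\sqrt k\,e^{-J(k,C)}$.

**Step 4: The rate in (2) is exact.** Let $k/C\to\kappa>1$. Apply Lemma 3 with $N=k+3$, and take $f$ from (5). Near $\pm a$, the weight $e^{-U}$ is comparable to $|z\mp a|^{-N}$. Finiteness of the integral therefore forces $f$ to vanish at $\pm a$ to order at least $(k+2)/2$. Put
$$f_1(z)=\frac{f(z)}{1-z^2/a^2},\qquad q(z)=f_1(z)\overline{f_1(\bar z)}.$$
Then $q$ is entire, is nonnegative on $\mathbb R$, and vanishes to order at least $k$ at $\pm a$. By Cauchy–Schwarz, Property 4 and (5),
$$M:=\iint|q(z)|\phi(y)\,dx\,dy\le\iint|f_1|^2e^{-U}e^{-w}\,dx\,dy=O\big(N^2e^{J(N,C)}\big).$$

Since $\|q^\sharp\|\le M$, the function
$$h(x)=\frac12+\frac1{2M}\int_{-\infty}^xq^\sharp$$
is a classifier. By (4) it has $g'=q/(2M)$, so it is $k$-flat.

It remains to bound $\int_{-a}^aq$ from below. The polynomial $Q/C$ converges to a polynomial with a simple zero in $(0,1)$. So for large $C$ the disc $|z|\le2$ lies in $\Omega$, and on it $B(z)=e^{-\beta}+O(1/C)$. By (10), $U(z)=U(0)+O(1)$ there. Now (5) bounds the $L^2$ norm of $f$ on this disc, so $f'=O(1)$ on $|z|\le1$. Since $f(0)=1$,
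$$\int_{-a}^aq\ge\int_{-1}^1|f|^2\ge c>0.$$
Hence $V_k\ge c/(2M)\ge e^{-(J(\kappa,1)+o(1))C}$.

Steps 1–4 give both rates for $\alpha_k(a)$. Since $(a\pm\delta)^2/2=(1+o(1))C$, Theorem 1 transfers them to $\mathrm{Fr}(0)$. ∎

#### A.2.3 Proof of Theorem 3

Put $k=m-1$ and $\tau_C=a^{1/3}(\sqrt{2k}-a)$. Then $\tau_C\to\pm\infty$ exactly when $(m-C)/C^{1/3}\to\pm\infty$. Replacing $a$ by $a\pm\delta$ does not change these conditions. So by Theorem 1 it suffices to treat $V_k(a)$.

Since $V_k$ is nonincreasing in $k$, it is enough to prove the following for sequences with $\tau_C\to\tau\in\mathbb R$. All limit points of $V_k$ lie in $(0,1)$, and they are uniformly close to $1$ as $\tau\to-\infty$ and to $0$ as $\tau\to+\infty$. We work in the variable $s=a^{1/3}x$.

**Step 1: Very negative $\tau$.** For fixed $L>\tau$,
$$I\big(k+2,\tfrac12(a+a^{-1/3}L)^2\big)\to\tfrac13\big(2(L-\tau)\big)^{3/2}.\tag{11}$$
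For $\tau<0$, taking $L=0$ and using (1) gives $\liminf V_k\ge1-2e^{-|2\tau|^{3/2}/3}$.

**Step 2: Limit points are less than 1.** The function
$$\nu_n(x)=\frac{K_n(x,2\sqrt n)^2}{K_n(2\sqrt n,2\sqrt n)}$$
is a probability density of the form $p\phi$ with $\deg p\le2n-2$. Fix $\sigma<\tau$ and let $n=\lfloor(a+a^{-1/3}\sigma)^2/4\rfloor$. Then $2n\le k$ eventually, so $\nu_n(\cdot+a)\in\mathcal P_-$.

By the Airy limit and Scheffé's lemma, this density, written in the variable $s$, converges in $L^1$ to $\nu(s-\sigma)$. Here $\nu$ is a fixed dilate of the density $K_{\rm Ai}(\cdot,0)^2/K_{\rm Ai}(0,0)$, and it is positive almost everywhere. By reflection, $\nu(-s-\sigma)$ is a limit of elements of $\mathcal P_+$. Lemma 1 gives
$$\liminf(1-V_k)\ge\int\min\big(\nu(s-\sigma),\nu(-s-\sigma)\big)\,ds>0.$$

**Step 3: Very positive $\tau$.** Take optimal $k$-flat classifiers. Along a subsequence of any given subsequence, $h(a^{-1/3}s)$ has a weak-* limit $H$, and $g(\pm a)\to c_\pm$. Let $S$ and $S'$ be independent with density $\nu$. By the $L^1$ convergence in Step 2,
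$$\mathbb E\,H(S+\sigma)=c_-,\qquad\mathbb E\,H(-S'-\sigma)=c_+\qquad\text{for every }\sigma<\tau.$$
Conditioning on $S'$ and taking $\sigma=-S'$ shows that $\mathbb E\,H(S-S')$ is within $\mathbb P(S\le-\tau)$ of $c_-$. Conditioning on $S$ shows the same for $c_+$. Hence
$$\limsup V_k\le2\,\mathbb P(S\le-\tau),$$
which tends to $0$ as $\tau\to\infty$.

**Step 4: Limit points are positive.** Suppose that $V_k\to0$ along a subsequence. Take an optimal pair $f_\pm$. Averaging it with its reflection, we may assume $f_+(x)=f_-(-x)$. Define the entire functions
$$\Psi_C(s)=a^{-1/3}f_-(a^{-1/3}s)/\|f_-\| .$$
Then $\|\Psi_C\|=1$ and $\|\Psi_C-\Psi_C(-\,\cdot)\|\le2V_k\to0$. By (6) and (11), the right tails of $|\Psi_C|$ are uniformly small. By the approximate symmetry, so are the left tails.

For nonreal $s$ with $|s|\le L$, write $a+a^{-1/3}s=R\cosh v$ with $\operatorname{Re}v>0$ and $v=O_L(a^{-2/3})$. The exponential in (7) is then bounded. For large $C$ we also have
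$$|1-e^{-2v}|(1-e^{-\operatorname{Re}v})\ge|v|\operatorname{Re}v,\qquad a^{-1/3}|\operatorname{Im}s|\le2R|v|\operatorname{Re}v.$$
So (7) gives $|\Psi_C(s)|=O_L(1/|\operatorname{Im}s|)$.

On the circle $|s|=L$ we have $|s^2-L^2|=2L|\operatorname{Im}s|$. Applying the maximum principle to $(s^2-L^2)\Psi_C(s)$ shows that the functions $\Psi_C$ are locally uniformly bounded. A subsequence therefore converges locally uniformly to an entire function $\Psi$. This function is even, and $\|\Psi\|=1$ by the tail bounds.

For fixed nonreal $s$, we have $a^{2/3}v\to\omega=\sqrt{2(s-\tau)}$, the principal root. Also $|\omega|\operatorname{Re}\omega\ge|\operatorname{Im}s|$. Passing to the limit in (7) gives
$$|\Psi(s)|\le\frac{\exp(-\frac13\operatorname{Re}\omega^3)}{\pi|\operatorname{Im}s|}.$$
The circle argument now shows that $\Psi$ has order at most $3/2$. On the rays $\arg s=\pm\pi/4$ we have $\arg\omega^3\to\pm3\pi/8$, so $\Psi$ is bounded there. By evenness it is bounded on all four diagonal rays.

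These rays bound sectors of opening $\pi/2$, and $3/2<2$. By the Phragmén–Lindelöf principle, $\Psi$ is bounded and hence constant. This contradicts $\|\Psi\|=1$. ∎

#### A.2.4 Proof of Theorem 4

Let $\varepsilon=(\delta/a)^{\gamma C}$. If $\kappa<1$, the claim follows from Theorem 2.

**Step 1: The case $\gamma<1$.** Fix $\gamma'\in(\gamma,1)$, let $k=\lfloor\gamma'C\rfloor$, and take an optimal $k$-flat classifier. By (3) and the Schwarz lemma on discs of radius $a$,
$$|g(\pm a+s_i)-g(\pm a)|\le2e^C(\delta/a)^{k+1}=o(\varepsilon).$$
So this classifier eventually has $F_U\le\varepsilon$. Its accuracy is $\alpha_k(a)-o(1)$, which tends to 1 by (1).

**Step 2: The case $\min(\kappa,\gamma)>1$.** Fix $\gamma'\in(1,\min(\kappa,\gamma))$ and let $n=\lceil\gamma'C\rceil$. Select $n$ groups whose shifts are at least $\delta/n$ apart, and let $t_1,\dots,t_{2n}$ be their means. Let $D=\sum_jc_j\phi(\cdot-t_j)$ be an optimal difference for these groups. By Theorem 2, $\|D\|\to0$.

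We bound the coefficients $c_j$. Let $\ell_j$ be the Lagrange polynomial of $t_j$ among the $2n$ means. For some $0\le l\le n-1$, its denominator has modulus at least
$$a^n(\delta/n)^{n-1}\,l!\,(n-1-l)!\ge a^n\delta^{n-1}e^{-O(n)}.$$
Its numerator has modulus at most $(|z-t_j|+4a)^{2n-1}$. Put $q_j(z)=\ell_j(z)e^{-(z-t_j)^2/4}$, so that
$$|q_j(z)|e^{-y^2/2}=|\ell_j(z)|e^{-|z-t_j|^2/4}.$$
Since $n$ is comparable to $a^2$, we have $\sup_{r\ge0}(r+4a)^{2n-1}e^{-r^2/8}\le a^{2n-1}e^{O(n)}$. Therefore $\sup|q_j^\sharp|\le e^{O(n)}(a/\delta)^{n-1}$.

By (4), $c_j=\int q_j^\sharp D$. It follows that
$$\varepsilon\sum_j|c_j|\le e^{O(C)}(\delta/a)^{(\gamma-\gamma')C}\to0 .$$
If $F_U(h)\le\varepsilon$, each group's rate is within $2\varepsilon$ of the average rate for its class. Hence
$$2Acc(h)-1\le\int hD+2\varepsilon\sum_j|c_j|\le\tfrac12\|D\|+o(1)\to0.\qquad∎$$

#### A.2.5 Proof of Proposition 1

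Here $a$, $d$, $m$ and the $s_i$ are fixed. Each real derivative of an acceptance curve is bounded uniformly over all classifiers.

**Upper bound.** Evaluation is injective on $\Pi_k$. So for each $1\le j\le k$ there are weights $c_i$ with $\sum_ic_ip(s_i)=\partial_1^jp(0)$ for all $p\in\Pi_k$. In particular $\sum_ic_i=0$. For a completely fair classifier, Taylor's formula gives
$$0=\sum_ic_i\,g(\pm ae_1+\delta s_i)=\delta^j\partial_1^jg(\pm ae_1)+O(\delta^{k+1}).$$
Thus $\partial_1^jg(\pm ae_1)=O(\delta)$.

Average the classifier over its last $d-1$ coordinates with standard Gaussian weight. Every weak-* limit of these averages as $\delta\to0$ is $k$-flat. The accuracy is $\frac12(1+g(ae_1)-g(-ae_1))+O(\delta)$, so its limit superior is at most $\alpha_k(a)$.

**Lower bound.** Evaluation is surjective on $\Pi_{k+1}$. Choose $\ell_i\in\Pi_{k+1}$ equal to $1$ at $s_i$ and to $0$ at the other shifts. Let $t=ae_1+\delta s_i$, and let $\lambda_1,\dots,\lambda_m$ be the first coordinates of the negative means. The function
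$$q(z)=\ell_i\Big(\frac{z-ae_1}{\delta}\Big)\prod_{j=1}^m\frac{z_1-\lambda_j}{t_1-\lambda_j}\;\exp\Big(-\frac14\sum_{l=1}^d(z_l-t_l)^2\Big)$$
equals $1$ at $t$ and vanishes at all other means. It satisfies $\sup|q^\sharp|=O(\delta^{-k-1})$. The negative means have analogous functions.

Apply an optimal $(k+1)$-flat classifier to the first feature. Its acceptance rates differ from $g(\pm a)$ by $O(\delta^{k+2})$. By (4), subtracting the corresponding multiples of the functions $q^\sharp$ makes these rates exactly $g(\pm a)$. This changes the classifier by $O(\delta)$ uniformly.

An affine rescaling of the values, within $O(\delta)$ of the identity, returns them to $[0,1]$ and preserves equality of the rates. The result is completely fair and has accuracy $\alpha_{k+1}(a)-O(\delta)$. ∎
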